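# Rapid Mixing of Face Rerouting for Quadratic-Cost Integer Flows above a Constant Temperature on Planar Networks with Bounded Degrees and Faces

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling many different integer flows is one way to keep traffic, and its pollution, from settling on the same roads. On a planar network, the natural sampler repeatedly pushes flow around a random face. We prove that this chain mixes in polynomial time on every 2-connected planar network with bounded degrees and bounded inner faces. The result is for uncapacitated flows with quadratic edge costs of comparable size, above a temperature that is independent of the size of the network and of the demands. With $n$ faces the chain needs $O(n^{3+\varepsilon})$ steps, up to a logarithmic factor for the starting flow and the accuracy, and the exponent 3 cannot be lowered. In the same regime, every linear statistic of the integer flow has nearly the same variance as for the real-valued Gaussian flow. This extends the Fröhlich–Spencer roughening theorem from lattices to all such planar graphs, with a matching upper bound.

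## 1 Introduction

Traffic pollution does most harm where the same streets carry heavy loads day after day. A planner can counter this by drawing each day's flow at random from a distribution that favours cheap flows. Suriyanarayanan, Paruchuri, and Varma (2023) do so with a Markov chain that reroutes traffic around the faces of a planar road map. A flow has weight $\lambda^{\text{cost}}$, and their experiments use $\lambda$ close to 1. They give no bound on the time needed to sample, and they remark that their chain does not mix rapidly.

This raises a basic question. Is there a fixed $\lambda<1$ at which face rerouting is fast on every planar map, however large or irregular?

The obstacle is integrality. Each face slightly prefers whole numbers of vehicles, and over a large region these preferences might add up to an exponential barrier. They are negligible when the temperature $T=1/\ln(1/\lambda)$ exceeds a multiple of $\log n$. At constant temperature they must be controlled at every length scale, on a graph with no symmetry.

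We answer the question for quadratic costs, which model emissions per vehicle that grow linearly with load. The cost takes the place of hard capacities, and flows may contain circulations. Our theorems do not cover the capacitated, length-weighted chain of Suriyanarayanan et al.

**Our Contributions.** The results hold for 2-connected planar networks with bounded degrees, bounded inner faces and comparable cost coefficients, above a constant temperature.

1. Face rerouting mixes in polynomial time, uniformly in the demands and the linear cost terms (Theorem 3).
2. The covariance of the integer flow is within a factor $1\pm e^{-\Omega(T)}$ of the Gaussian covariance, in every direction (Theorem 4).
3. The mixing bound is nearly optimal, both on grids and in the worst case (Section 4.2).

## 2 Related Works

**Flows in planar graphs.** Planar circulations correspond to height functions on the faces (Khuller, Naor, and Klein 1993). Montanari and Penna (2015) use face moves to sample paths. Related chains mix rapidly for several lattice structures (Luby, Randall, and Sinclair 2001), but can be slow for orientations of general planar graphs (Felsner and Heldt 2016).

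**Sampling integer flows.** Cryan, Dyer, and Randall (2010) count flows approximately when capacities are large. Recent algorithms handle arbitrary cell-bounded tables (OpenAI 2026) and bounded flows with log-concave weights (Chen and Liu 2026). These methods are different from face rerouting and do not bound its mixing time.

**Integer-valued height functions.** In terms of heights, our distribution is the integer-valued Gaussian free field with an arbitrary shift. Fröhlich and Spencer (1981) proved that on $\mathbb Z^2$ at high temperature it fluctuates at least as much as a real-valued field of slightly lower temperature. Garban and Sepúlveda (2024) allowed shifts. Delocalization on periodic planar graphs is due to Lammers (2022), Aizenman et al. (2021), and van Engelenburg and Lis (2023). Bauerschmidt, Park, and Rodriguez (2024) found the scaling limit on the torus. Bauerschmidt and Bodineau (2020) analysed the dynamics of a hierarchical version. We know of no earlier version of either of our theorems for general planar graphs.

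**Methods.** We borrow the following ideas.

- The initial Gaussian smoothing appears in Bauerschmidt, Park, and Rodriguez (2024). Its use for entropy follows Bauerschmidt and Bodineau (2019).
- The distinction between charged and neutral terms comes from Fröhlich and Spencer.
- Taylor norms, and the split into small and large supports, are standard in renormalization (Brydges 2009).
- Our transport uses the method of Moser (1965). Shenfeld (2024) also derives Lipschitz maps from renormalization.
- We use circle packings to compare discrete and continuous energies, in the spirit of He and Schramm (1995), and the heavy paths of Sleator and Tarjan (1983).

## 3 Sampling Integer Flows using MCMC

**Definition (Δ-network).** A *Δ-network* is a finite, simple, 2-connected plane graph in which every junction has degree at most $\Delta$ and every bounded face has at most $\Delta$ edges. Each edge has an orientation, a coefficient $k_e\in[1/\Delta,1]$ and an arbitrary offset $b_e\in\mathbb R$. The junctions have arbitrary integer demands summing to zero.

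A flow is a vector $f\in\mathbb Z^E$ that meets the demands. Negative values run against the orientation. For $\lambda=e^{-1/T}$, the target distribution is

$$\pi(f)\propto\lambda^{\mathrm{cost}(f)},\qquad \mathrm{cost}(f)=\tfrac12\sum_e k_e(f_e-b_e)^2 .$$

From now on, "face" means bounded face. Let $\mathcal F$ be the set of faces and $n=|\mathcal F|$. The letters $C,c$ denote positive constants that depend only on $\Delta$.

### 3.1 A Markov Chain for Integer Flows

> **Algorithm 1: one step of face rerouting from $f$**
> 1. Choose a face $v$ uniformly. Let $\gamma_v$ be the unit circulation around it.
> 2. Choose $s\in\mathbb Z$ with probability proportional to $\pi(f+s\gamma_v)$.
> 3. Return $f+s\gamma_v$.

Fix a flow $f^0$. Every flow equals $f^0+\mathrm dh$ for a unique $h\in\mathbb Z^{\mathcal F}$, where $\mathrm dh=\sum_v h_v\gamma_v$. Define

$$\mathcal E(\psi)=\sum_e k_e(\mathrm d\psi)_e^2=\langle\psi,L\psi\rangle .$$

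Here $L$ is the dual Laplacian grounded at the outer face, so $0\prec L\preceq 2\Delta I$. Completing the square gives

$$\pi(h)=e^{-\mathcal E(h-y)/2T}/Z(y)$$

for some $y\in\mathbb R^{\mathcal F}$. Algorithm 1 resamples one coordinate of $h$ given the others. It is therefore irreducible, aperiodic and reversible for $\pi$.

Let $\rho=\max_v (L^{-1})_{vv}$, the largest effective resistance from a face to the outer face. Then $1/\Delta\le\rho\le\Delta n$ and $\|\psi\|_\infty^2\le\rho\,\mathcal E(\psi)$.

### 3.2 Convergence of the Markov Chain

We first replace integrality by a weak periodic weight. Put

$$\sigma^2=\frac{T}{4\Delta},\qquad z=e^{-2\pi^2\sigma^2},\qquad L'=L\Big(I-\frac L{4\Delta}\Big)^{-1},\qquad H(\phi,y)=\frac{\langle\phi-y,L'(\phi-y)\rangle}{2T}.$$

Note that $L\preceq L'\preceq2L$. By Poisson summation,

$$\theta(t):=\sum_{k\in\mathbb Z}\frac{e^{-(t-k)^2/2\sigma^2}}{\sqrt{2\pi}\,\sigma}=1+2\sum_{k\ge1}z^{k^2}\cos2\pi kt .$$

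For large $T$, the function $\ln\theta$ and its first three derivatives are thus bounded by $Cz$.

**Lemma 1.** *Let $\phi\in\mathbb R^{\mathcal F}$ have density $\nu\propto e^{-H}\prod_v\theta(\phi_v)$. Given $\phi$, draw the integers $h_v$ independently with weights $e^{-(h_v-\phi_v)^2/2\sigma^2}$. Then $h\sim\pi$. Moreover, $Z(y)$ equals $\int e^{-H}\prod_v\theta(\phi_v)\,d\phi$ times a factor independent of $y$.*

*Proof.* We have $TL'^{-1}+\sigma^2I=TL^{-1}$, and covariances add when Gaussians are convolved. ∎

The measure $\nu$ need not be log-concave. The next statement, proved in the Appendix, relates it to a measure that is.

**Proposition 2.** *For each $\Delta$ and $\gamma\in(0,1)$ there is $T_0$ with the following property. For every Δ-network and $T\ge T_0$ there is a $C^2$ function $W(\phi,y)$, bounded together with its first two derivatives, such that:*

*(a) $\int e^{-H}\prod_v\theta(\phi_v)\,d\phi=\int e^{-H-W}d\phi$ for every $y$.*

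*(b) The second derivative of $W$ in any direction $(\psi,\psi')$ has absolute value at most $Cz(\mathcal E(\psi)+\mathcal E(\psi'))$.*

*(c) For every $y$, a $C^1$ map $\Phi$ carries $\nu_*\propto e^{-H-W}$ to $\nu$ and satisfies, at every point,*
$$\|D\Phi\,\psi\|_\infty\le Cn^\gamma\big(\|\psi\|_\infty+\mathcal E(\psi)^{1/2}\big).$$

For large $T$, part (b) shows that the $\phi$-Hessian of $H+W$ is at least $L/2T$. Write $|Dg|_*=\sup\{|\partial_\psi g|:\mathcal E(\psi)\le1\}$. The theorem of Bakry and Émery (1985) then gives

$$\mathrm{Ent}_{\nu_*}(g^2)\le4T\,\mathbb E_{\nu_*}|Dg|_*^2,\qquad \mathrm{Var}_{\nu_*}(g)\le2T\,\mathbb E_{\nu_*}|Dg|_*^2. \tag{1}$$

**Theorem 3.** *For every $\Delta$ and $\varepsilon\in(0,1)$ there is $T_0(\Delta,\varepsilon)$ such that the following holds on every Δ-network for $T\ge T_0$. For $\eta\in(0,\frac12)$, Algorithm 1 started at $f^0$ is within total variation distance $\eta$ of $\pi$ after*

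$$C\,n^{2+\varepsilon}\rho\,\ln\frac{\ln(e/\pi(f^0))}{\eta^2}$$

*steps.*

*Proof.* Take $\gamma=\varepsilon/2$. Apply (1) to $g\circ\Phi$, and use part (c) and $\|\nabla g\|_1^2\le n\|\nabla g\|_2^2$. This gives

$$\mathrm{Ent}_\nu(g^2)\le CTn^{1+\varepsilon}\rho\sum_v\mathbb E_\nu(\partial_vg)^2. \tag{2}$$

Let $F(h)$ be bounded and bounded away from zero, and put $G(\phi)=\mathbb E[F\mid\phi]$. A subscript $v$ will mean conditioning on $\phi$ and $h_{-v}$.

The conditional variance of $h_v$ is $\sigma^2+\sigma^4(\ln\theta)''(\phi_v)\le2\sigma^2$. An exponential tilt only changes $\phi_v$, so $h_v$ is conditionally subgaussian with variance proxy $2\sigma^2$. The entropy inequality gives

$$\mathrm{Cov}_v(F,h_v)^2\le4\sigma^2\,\mathbb E_vF\;\mathrm{Ent}_vF.$$

Since $\partial_vG=\sigma^{-2}\mathbb E[\mathrm{Cov}_v(F,h_v)\mid\phi]$, Cauchy–Schwarz yields

$$(\partial_v\sqrt G)^2\le\sigma^{-2}\,\mathbb E[\mathrm{Ent}_vF\mid\phi].$$

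Now $\mathrm{Ent}_\pi F=\mathbb E\,\mathrm{Ent}(F\mid\phi)+\mathrm{Ent}_\nu G$. Bound the first part by tensorization for product measures and the second by (2):

$$\mathrm{Ent}_\pi F\le Cn^{1+\varepsilon}\rho\sum_v\mathbb E\,\mathrm{Ent}_vF\le Cn^{1+\varepsilon}\rho\sum_v\mathbb E\,\mathrm{Ent}(F\mid h_{-v}).$$

The last step holds because conditioning also on $\phi$ lowers the expected entropy. The inequality extends to bounded $F\ge0$ by a limit.

By convexity, one step of Algorithm 1 lowers the relative entropy of a density $F$ by at least $\frac1n\sum_v\mathbb E\,\mathrm{Ent}(F\mid h_{-v})$. So relative entropy contracts by a factor $1-1/(Cn^{2+\varepsilon}\rho)$ per step. It starts at $\ln(1/\pi(f^0))$, and Pinsker's inequality completes the proof. ∎

## 4 Traffic Routing using Face Rerouting

### 4.1 Variation between Sampled Flows

A policy that uses a fresh sample each day needs the samples to differ. The next theorem says how much they differ.

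**Theorem 4.** *For every $\Delta$ there is $T_0(\Delta)$ such that, on every Δ-network, for $T\ge T_0$ and all $a\in\mathbb R^E$,*

$$\big|\mathrm{Var}_\pi\langle a,f\rangle-\mathrm{Var}_{\mathbb R}\langle a,f\rangle\big|\le e^{-T/\Delta}\,\mathrm{Var}_{\mathbb R}\langle a,f\rangle .$$

*Here $\mathrm{Var}_{\mathbb R}$ refers to the Gaussian distribution on real flows with the same demands and weight.*

*Proof.* Up to a constant, $\langle a,f\rangle=\langle L\psi,h\rangle$ for some $\psi$. The Gaussian variance is then $T\mathcal E(\psi)$. Differentiating $Z$ gives

$$\partial_\psi^2\ln Z(y)=T^{-2}\big(\mathrm{Var}_\pi\langle L\psi,h\rangle-T\mathcal E(\psi)\big).$$

We compute the left side a second way. Use Lemma 1 and Proposition 2(a), and integrate over $\xi=\phi-y$. The result is $\mathrm{Var}_{\nu_*}(\dot W)-\mathbb E_{\nu_*}\ddot W$, where dots denote derivatives in the direction $(\psi,\psi)$.

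By (b) and polarization, $|\ddot W|\le Cz\mathcal E(\psi)$ and $|D\dot W|_*\le Cz\mathcal E(\psi)^{1/2}$. By (1), the relative error in the theorem is at most $CT(z+Tz^2)$. This is below $e^{-T/\Delta}$ for large $T$. ∎

In particular, $\mathrm{Var}_\pi(h_v)$ is $(1\pm e^{-T/\Delta})T$ times the effective resistance from $v$ to the outer face. Along any sequence of Δ-networks at a fixed $T\ge T_0$, the height variance diverges exactly when this resistance does.

### 4.2 Complexity Analysis

**Time Complexity.** A step takes $O(\Delta)$ arithmetic operations and one draw from a one-dimensional discrete Gaussian.

For a lower bound, test the spectral gap on $\langle g,h\rangle$, where $g$ is a unit eigenvector for the least eigenvalue $\lambda_1$ of $L$. By Theorem 4 its variance is at least $T/2\lambda_1$. Its Dirichlet form is at most $CT/n$. Hence the relaxation time is at least $cn/\lambda_1$.

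- On a square grid, $\lambda_1=O(1/n)$ and $\rho=O(\log n)$. The relaxation time is $\Omega(n^2)$, and Theorem 3 gives $n^{2+\varepsilon}$ up to logarithms.
- On nested 4-cycles joined by four radial roads, a height linear in the ring number shows that $\lambda_1=O(n^{-2})$. The relaxation time is $\Omega(n^3)$, and Theorem 3 gives $n^{3+\varepsilon}$ up to logarithms.

**Space Complexity.** The chain stores the network and the current flow. The constructions in the Appendix are used only in the analysis.

## 5 Conclusion

For uncapacitated flows with comparable quadratic costs, one constant temperature suffices for face rerouting to mix rapidly on all 2-connected planar networks with bounded degrees and inner faces. Above that temperature, integrality changes the variance of every linear statistic only by a small factor. Hard capacities and other convex costs are not addressed by this proof.

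## References

Aizenman, M.; Harel, M.; Peled, R.; and Shapiro, J. 2021. Depinning in integer-restricted Gaussian fields and BKT phases of two-component spin models. arXiv:2110.09498.

Bakry, D.; and Émery, M. 1985. Diffusions hypercontractives. *Séminaire de Probabilités XIX*.

Bauerschmidt, R.; and Bodineau, T. 2019. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* 276.

Bauerschmidt, R.; and Bodineau, T. 2020. Spectral gap critical exponent for Glauber dynamics of hierarchical spin models. *Comm. Math. Phys.* 373.

Bauerschmidt, R.; Park, J.; and Rodriguez, P.-F. 2024. The Discrete Gaussian model, I. *Ann. Probab.* 52.

Brydges, D. 2009. Lectures on the renormalisation group. *IAS/Park City Math. Ser.* 16.

Chen, X.; and Liu, K. 2026. An FPRAS for counting common bases of two matroids. arXiv:2610.06724.

Cryan, M.; Dyer, M.; and Randall, D. 2010. Approximately counting integral flows and cell-bounded contingency tables. *SIAM J. Comput.* 39.

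Felsner, S.; and Heldt, D. 2016. Mixing times of Markov chains on degree constrained orientations of planar graphs. arXiv:1602.02941.

Fröhlich, J.; and Spencer, T. 1981. The Kosterlitz–Thouless transition in two-dimensional abelian spin systems and the Coulomb gas. *Comm. Math. Phys.* 81.

Garban, C.; and Sepúlveda, A. 2024. Statistical reconstruction of the GFF and KT transition. *J. Eur. Math. Soc.* 26.

He, Z.-X.; and Schramm, O. 1995. Hyperbolic and parabolic packings. *Discrete Comput. Geom.* 14.

Khuller, S.; Naor, J.; and Klein, P. 1993. The lattice structure of flow in planar graphs. *SIAM J. Discrete Math.* 6.

Lammers, P. 2022. Height function delocalisation on cubic planar graphs. *Probab. Theory Related Fields* 182.

Luby, M.; Randall, D.; and Sinclair, A. 2001. Markov chain algorithms for planar lattice structures. *SIAM J. Comput.* 31.

Montanari, S.; and Penna, P. 2015. On sampling simple paths in planar graphs according to their lengths. *MFCS*.

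Moser, J. 1965. On the volume elements on a manifold. *Trans. Amer. Math. Soc.* 120.

OpenAI. 2026. An FPRAS for cell-bounded contingency tables. Preprint, github.com/openai/math.

Rodin, B.; and Sullivan, D. 1987. The convergence of circle packings to the Riemann mapping. *J. Differential Geom.* 26.

Shenfeld, Y. 2024. Exact renormalization groups and transportation of measures. *Ann. Henri Poincaré* 25.

Sleator, D.; and Tarjan, R. 1983. A data structure for dynamic trees. *J. Comput. System Sci.* 26.

Suriyanarayanan, S.; Paruchuri, P.; and Varma, G. 2023. City-scale pollution aware traffic routing by sampling max flows using MCMC. arXiv:2302.14442.

van Engelenburg, D.; and Lis, M. 2023. An elementary proof of phase transition in the planar XY model. *Comm. Math. Phys.* 399.

## Appendix: Proof of Proposition 2

We write the density as $\exp(-H-\sum\text{terms})$ and work through the length scales from small to large. The part of a term that is unchanged by a constant shift of $\phi$ is set aside, and these parts form most of $W$. The remaining part oscillates, and we average it along a bump function. In the plane a bump has bounded energy at every scale, so the average gains a factor $T^{-1/2}$.

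Throughout, balls are closed, and $T$ is large enough that $CT^{-1/2}$ and $CTz$ are as small as needed.

### A.1 Drawing the Network

Add a vertex in each face and join it to the junctions of that face. Surround the resulting triangulated disc by two more rings of triangles, keeping all degrees at most $2\Delta+2$.

By Koebe's circle packing theorem, this triangulation can be drawn with straight edges joining the centres of tangent discs with disjoint interiors. The ring lemma (Rodin and Sullivan 1987) says that if a disc is surrounded by at most $d$ discs, each of them has radius at least $c(d)$ times its radius. Thus every triangle with a corner in the original disc has three comparable radii, and its angles are at least $c$.

Let $\Omega$ be the open region inside the outer cycle of the network. Let $P_v$ be the polygon of face $v$, and let $B(p_v,r_v)$ be its disc. Call two faces *neighbours* if they share a junction. Neighbours have comparable radii, and

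$$B(p_v,r_v)\subset P_v\subset B(p_v,Cr_v),\qquad r_u\le C\big(r_v+\mathrm{dist}(P_u,P_v)\big). \tag{3}$$

For the last inequality, take the piecewise linear function that is 1 on $P_u$ and 0 at all other vertices. It is $C/r_u$-Lipschitz, so every other face within distance $cr_u$ of $P_u$ is a neighbour of $u$.

We extend each $\psi\in\mathbb R^{\mathcal F}$ to a piecewise linear function on the plane, also written $\psi$. It equals $\psi_v$ at $p_v$, takes the value of a fixed incident face at each inner junction, and vanishes outside $\Omega$. The bounds on angles and degrees give

$$c\,\mathcal E(\psi)\le\int|\nabla\psi|^2\le C\,\mathcal E(\psi),\qquad |\psi_u-\psi_v|\le\frac C{r_v}\int_{P_u\cup P_v}|\nabla\psi|\quad\text{for neighbours }u,v. \tag{4}$$

Since $\psi$ is affine on a sector at $p_v$ of angle at least $c$, we also have

$$|\psi_v|\le Ct^{-4/3}\|\psi\|_{L^{3/2}(B(p_v,t))}\qquad(t\le r_v). \tag{5}$$

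**Hubs.** The drawing may span order $n$ scales. To avoid a loss at each of them in part (c), our bumps will vanish near certain faces.

Let $R_j=2^j$. Each half-open dyadic square containing a face centre has a *hub*. If the square contains one centre, the hub is that face. Otherwise it is the hub of a child square with the most centres.

Let $\mathcal C_j$ be the set of hubs of squares of side $R_j$, so that $\mathcal C_{j+1}\subset\mathcal C_j$. Put $e(x,v)=|x-p_v|+r_v$ and define

$$d_j(v)=r_v+\min_{u\in\mathcal C_j}|p_v-p_u|,\qquad t_j(x)=\min_{u\in\mathcal C_j}e(x,u),$$

$$\mu_j(x)=\sum_v\frac1{1+e(x,v)/R_j},\qquad \omega_{ij}(x)=\min\Big\{1,\frac{t_j(x)+R_i}{R_j}\Big\}.$$

Both $d_j$ and $\mu_j$ are nondecreasing in $j$. Also $\mu_j\le n$ and

$$\mu_j(x')\ge\mu_j(x)/(1+|x-x'|/R_j). \tag{6}$$

**Lemma 5.** *For all $i$ and $x$, $\ \sum_{j\ge i}\omega_{ij}(x)\mu_j(x)^{-\gamma}\le C_\gamma\,\mu_i(x)^{-\gamma}$, where $C_\gamma$ depends only on $\gamma$.*

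*Proof.* Let $\eta_0$ be a small absolute constant, and omit $x$ from the notation. Suppose that $j_1\ge j_0+2$ and $\mu_{j_1}\le(1+\eta_0)\mu_{j_0}$. We claim that $t_j\le4R_{j_0}$ for $j_0\le j\le j_1-2$.

Call $v$ *near* if $e(x,v)\le R_{j_0}$. The contribution to $\mu$ of any other face grows by a factor at least $4/3$ from $j_0$ to $j_1$. So these faces contribute at most $3\eta_0\mu_{j_0}$ at $j_0$ and at most $4\eta_0\mu_{j_0}$ at $j_1$. Hence there are $n_1\ge(1-3\eta_0)\mu_{j_0}$ near faces, and $n_2\le8\eta_0\mu_{j_0}$ other faces with $e(x,v)\le R_{j_1}$.

The near centres occupy at most nine squares of side $R_{j_0}$. Take a square of side $R_j$ containing at least $n_1/9$ of them. Since the discs are disjoint, every face centred in this square has $e(x,v)\le4R_j\le R_{j_1}$. So at most $n_2$ of its faces are not near.

Follow the descent that defines its hub, and suppose the current square has $k>20n_2$ near faces. If they all lie in one child, that child is chosen. Otherwise the chosen child keeps at least $k/4-n_2\ge k/5$ of them. The second case occurs at most eight times before side $R_{j_0}$ is reached. For small $\eta_0$, the descent therefore reaches a square of side $R_{j_0}$ containing a near face. This proves the claim.

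Now split the levels $j\ge i$ greedily into maximal runs on which $\mu_j$ grows by a factor at most $1+\eta_0$. By the claim, $\sum\omega_{ij}\le12$ over each run. The initial values of $\mu$ in successive runs grow geometrically, and the lemma follows. ∎

### A.2 Terms and Their Norms

At level $j$ we write $R=R_j$. A *direction* is a vector in $(\phi,y)$-space. In norms, $\psi$ stands for its $\phi$-component, while $|\nabla\psi|$ is the sum of the gradient lengths of both components. Vectors in $\mathbb R^{\mathcal F}$, such as the all-ones vector $\mathbf 1$, are directions with zero $y$-component.

**Definition (Term).** A *term* at level $j$ is a $C^3$ function $F(\phi,y)$ with $F(\phi+\mathbf 1,y)=F(\phi,y)$. It carries two labels: a connected finite union of segments $\Gamma$, possibly a single point, and a *clearance* $\delta\in(0,R]$. Its *domain* $D(F)$ is the set of points within distance $R$ of $\Gamma$. We require:

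- **(T1)** If $F$ depends on $\phi_v$, then $p_v\in D(F)$ and $d_j(v)\ge\delta$.
- **(T2)** $D(F)$ contains the centre of a face with $r_v\le R$.

For $q\in\{3/2,\infty\}$, put

$$\|\psi\|_{F,q}=(R/\delta)^2R^{-2/q}\big(\|\psi\|_{L^q(D(F))}+R\|\nabla\psi\|_{L^q(D(F))}\big).$$

Given a point and three directions $\psi_1,\psi_2,\psi_3$, the *jet* of $F$ is

$$\sum_{I\subset\{1,2,3\}}\Big(\prod_{i\in I}X_i\,\partial_{\psi_i}\Big)F\ \in\ \mathbb C[X_1,X_2,X_3]/(X_1^2,X_2^2,X_3^2).$$

The jet of a product is the product of the jets, and the $\ell^1$ norm of the eight coefficients is submultiplicative. Let $\|F\|$ be the supremum of this norm over all points and all directions with

$$\|\psi_1\|_{F,3/2}\le1,\qquad\|\psi_2\|_{F,3/2}\le1,\qquad\|\psi_3\|_{F,\infty}\le1.$$

The *length* and *mass* of $F$ are

$$\ell(F)=\mathrm{length}(\Gamma)/R,\qquad m(F)=(R/\delta)^6e^{\ell(F)}\|F\|.$$

Enlarging $\Gamma$, lowering $\delta$ or raising the level preserves (T1) and (T2), and does not increase $\|F\|$.

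Initially the terms are $-\ln\theta(\phi_v)$. Such a term is *dormant* while $r_v>R$, and it *wakes* at the level with $R/2<r_v\le R$. Up to and including that level its labels are $\Gamma=\{p_v\}$ and $\delta=\min(r_v,R)$. By (5), its norm and mass there are at most $Cz$. Dormant terms are exempt from (T2).

### A.3 The Procedure

Call a non-dormant term *short* if $\ell(F)\le20$, and *long* otherwise. For a short term fix $x_F\in\Gamma$, so that $D(F)\subset B(x_F,21R)$. By (T2) and (3), there are constants $K_1\ge21$ and $K_2\ge2K_1$ such that:

- Faces centred in $B(x_F,21R)$, and their neighbours, are centred in $B(x_F,K_1R)$.
- Faces within three neighbour steps of a face meeting $B(x_F,2K_1R)$ lie inside $B(x_F,K_2R)$.

Put $K_3=4K_2+3$.

We keep a *pool* of terms. It starts empty, at a level with $R$ much smaller than every $r_v$. Each level has three steps.

1. Add the waking terms to the pool.
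2. Remove each short term $F$ from the pool. If $B(x_F,K_2R)\not\subset\Omega$, *retire* it. Otherwise retire $\bar F=\int_0^1F(\phi+s\mathbf 1,y)\,ds$, and put $U=F-\bar F$ in a *queue* unless it is zero. Both parts keep the labels of $F$.
3. Replace the queued terms, one at a time, by the *offspring* defined in A.5. The offspring join the pool.

Let

$$\zeta_j(x)=\sum_{v:\ r_v\le R,\ |p_v-x|\le2K_3R}(r_v/R)^3 .$$

Since the discs are disjoint, $\zeta_j\le C$. We prove by induction that at the end of level $j$,

$$\sum_{F\in\text{pool},\ x\in D(F)}m(F)\le z\,\zeta_j(x)\qquad\text{for all }x. \tag{7}$$

Assume this for all earlier levels. Passing from level $j-1$ to level $j$ multiplies a mass by at most $64e^{-\ell(F)}$, where $\ell(F)$ is the new length. Also $\zeta_{j-1}(x')\le8\zeta_j(x)$ whenever $|x'-x|\le K_3R$.

Cover $B(x,K_3R)$ by $C$ balls of radius $R/2$ centred in it, and include the waking terms. We obtain

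$$\sum_{F\text{ short},\ |x_F-x|\le K_3R}m(F)\le Cz\,\zeta_j(x). \tag{8}$$

The same bound holds for the terms retired or queued at this level.

Likewise, seven balls of radius $R/2$ cover $B(x,R)$, and $7\cdot8\cdot64\,e^{-19/2}<\frac12$. Therefore

$$\sum_{F\text{ long},\ x\in D(F)}e^{(1+\ell(F))/2}\,m(F)\le\tfrac12z\,\zeta_j(x). \tag{9}$$

### A.4 Retired Terms

For a term $N$ retired at level $i$, let $m(N)$ be its mass at that level, and let $B_N=B(x_N,2K_2R_i)$.

**Lemma 6.** *The terms retired up to and including level $j$ satisfy*

$$\sum_N|\partial_\psi^2N|\le Cz\int|\nabla\psi|^2. \tag{10}$$

*Let $O$ be a ball of radius $4K_2R$, and put $[\psi]_O=R^{-1/3}\|\nabla\psi\|_{L^{3/2}(O)}$. Those terms with $B_N\subset O$ satisfy*

$$\begin{aligned}\sum_N|\partial_\beta\partial_\psi N|&\le CzR\,\|\nabla\beta\|_{L^\infty(O)}[\psi]_O,\\ \sum_N|\partial_\beta\partial_\psi\partial_{\psi'}N|&\le CzR\,\|\nabla\beta\|_{L^\infty(O)}[\psi]_O[\psi']_O.\end{aligned} \tag{11}$$

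*Proof.* We first bound the derivatives of one term using only gradients.

Suppose $N=\bar F$. Then $N$ is invariant along $\mathbf 1$, and the extension of $\mathbf 1$ equals 1 on its domain. So we may subtract a constant from each direction and apply the Poincaré inequality on $B_N$.

Otherwise the connected unbounded set $\Omega^c$, on which $\psi=0$, meets every circle about $x_N$ with radius between $K_2R_i$ and $2K_2R_i$. Integrate along these circles and then use the Poincaré inequality. This gives $\|\psi\|_{L^q(B_N)}\le CR_i\|\nabla\psi\|_{L^q(B_N)}$.

Write $[\psi]_N=R_i^{-1/3}\|\nabla\psi\|_{L^{3/2}(B_N)}$. In both cases,

$$|\partial_\psi\partial_{\psi'}N|\le Cm(N)[\psi]_N[\psi']_N,$$
$$|\partial_\beta\partial_\psi\partial_{\psi'}N|\le Cm(N)R_i\|\nabla\beta\|_{L^\infty(B_N)}[\psi]_N[\psi']_N .$$

Next we sum these bounds. Let $\mathcal M$ be the Hardy–Littlewood maximal operator, and put $M=\big(\mathcal M(|\nabla\psi|^{3/2}1_O)\big)^{2/3}$. For (10), take $O=\mathbb R^2$ here. Let $M_v$ be the infimum of $M$ on $B(p_v,r_v)$.

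If $|x-x_N|\le R_i$ and $v$ is counted in $\zeta_i(x)$, then $[\psi]_N\le CR_iM_v$. Integrating (8) over $x$ therefore gives, for $k=1,2$,

$$\sum_Nm(N)R_i^{2-k}[\psi]_N^k\le Cz\sum_v\ \sum_{i:\,R_i\ge r_v}\frac{r_v}{R_i}\,r_v^2M_v^k\le Cz\int_{\tilde O}M^k .$$

Here $\tilde O$ is a constant dilate of $O$, and $v$ runs over faces whose discs lie in $\tilde O$.

For $k=2$, the boundedness of $\mathcal M$ on $L^{4/3}$ gives (10).

For $k=1$, use Kolmogorov's inequality $\int_S(\mathcal Mg)^{2/3}\le C|S|^{1/3}\|g\|_1^{2/3}$. It bounds the right side by $CzR[\psi]_O$. Since $[\beta]_N\le CR_i\|\nabla\beta\|_{L^\infty(O)}$, the first line of (11) follows.

Finally, by (8), the level-$i$ balls $B_N$ containing any given point have total mass at most $Cz$. Hence

$$\sum_{N\text{ of level }i}m(N)R_i[\psi]_N^2\le CzR_i^{1/3}\|\nabla\psi\|^2_{L^{3/2}(O)}.$$

The sum over $i\le j$ is at most $CzR[\psi]_O^2$. Cauchy–Schwarz gives the second line of (11). ∎

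### A.5 Replacing One Term

Let $U$ be the next queued term, with point $x=x_U$ and clearance $\delta$. Put $O=B(x,4K_2R)$.

**The bump.** Let $\chi$ equal 1 on $[0,1]$ and 0 on $[2,\infty)$, and be linear in between. Define

$$\alpha_v^0=\chi\Big(\frac{|p_v-x|}{K_1R}\Big)\Big(1-\chi\Big(\frac{d_j(v)}{c_1\delta}\Big)\Big),\qquad \alpha=\Big(I-\frac L{4\Delta}\Big)\alpha^0 .$$

Then $0\le\alpha\le1$ and $L'\alpha=L\alpha^0$. Neighbours satisfy $|d_j(u)-d_j(v)|\le Cr_v$, so their values of $d_j$ are comparable. For a small constant $c_1$ and a suitable $\delta^+=c\delta$, it follows that:

- $\alpha_v=1$ whenever $U$ depends on $\phi_v$.
- $\alpha$ and $L\alpha^0$ vanish at faces with $d_j(v)<2\delta^+$.
- The extension of $\alpha$ is supported in $B(x,K_2R)\subset\Omega$, and $\langle L\alpha^0,\mathbf 1\rangle=0$.

Between neighbours, $\alpha^0$ changes by at most $Cr_v/R$, except where $d_j(v)\le C\delta$. There it changes by at most $Cr_v/\delta$. The exceptional discs lie within $C\delta$ of at most $C$ hubs. Summing areas gives $\mathcal E(\alpha)\le\mathcal E(\alpha^0)\le C$.

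We also have $|\nabla\alpha|\le C/\delta$, and $\alpha$ takes the value 1 because $U\ne0$. So $\int\alpha^2\ge c\delta^2$, and the Poincaré inequality gives $\mathcal E(\alpha)\ge c(\delta/R)^2$. Thus $\kappa=\langle\alpha,L'\alpha\rangle/T$ satisfies

$$c(\delta/R)^2/T\le\kappa\le C/T. \tag{12}$$

**The other terms.** A term is *touched* if it depends on some $\phi_v$ with $\alpha_v\ne0$. A touched retired term $N$ has $B_N\subset O$. Call it *deep* if it also depends on a face with $d_j(v)<\delta^+$.

Let $H_U$ be $H$ plus the touched retired terms that are not deep. Let $\mathcal Y$ consist of all remaining touched terms other than $U$. Its members are either in the pool or *local*, meaning dormant, queued or deep. Local members have their domains in $O$.

**The replacement.** Put $\Psi(s)=H_U(\phi+s\alpha)-H_U(\phi)$. For $t=(t_Y)_{Y\in\mathcal Y}$, define a function of $(\phi,y)$ by

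$$G(t)=-\ln\frac{\int\exp\big(-\Psi(s)-(U+\sum_Y t_YY)(\phi+s\alpha)\big)\,ds}{\int\exp\big(-\Psi(s)-\sum_Y t_YY(\phi+s\alpha)\big)\,ds}.$$

It is constant on lines parallel to $\alpha$, and invariant under $\phi\mapsto\phi+\mathbf 1$. Replacing $U$ by $\tilde U=G(1,\dots,1)$ preserves the integral of the whole density over each such line.

The offspring of $U$ are the functions

$$U_{\mathcal A}=\sum_{\mathcal A'\subset\mathcal A}(-1)^{|\mathcal A\setminus\mathcal A'|}G(1_{\mathcal A'})\qquad(\mathcal A\subset\mathcal Y).$$

They sum to $\tilde U$.

To label them, fix a connected union of segments $\Gamma^+\subset O$ of length at most $CR$ whose $R$-neighbourhood contains $O$. The set $\Gamma$ of $U_{\mathcal A}$ is $\Gamma^+$ together with the sets $\Gamma$ of the pool members of $\mathcal A$, each attached by a segment of length at most $2R$. Its clearance is the minimum of $\delta^+$ and the clearances $\delta_Y$ for $Y\in\mathcal A$.

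Then (T1) and (T2) hold. The domain of $U_{\mathcal A}$ lies in the union of $B(x,K_3R)$ and the domains of those pool members.

**Lemma 7.** *If $\sum_{Y\in\mathcal Y}\|Y\|\le1/20$, then*

$$\|U_\emptyset\|\le CT^{-1/2}\|U\|,\qquad \|U_{\mathcal A}\|\le C\|U\|\prod_{Y\in\mathcal A}\big(20|\mathcal A|\,\|Y\|\big).$$

*Proof.* Take three directions of norm at most 1 for $U_{\mathcal A}$. They have norm at most 1 for $U$ and for each $Y\in\mathcal A$. Each satisfies $[\psi]_O\le C(\delta/R)^2$.

By (4) and Hölder's inequality,

$$|\partial_\alpha\partial_\psi H|\le\frac C{T\delta}\int_O|\nabla\psi|\le\frac{CR}{T\delta}[\psi]_O .$$

Combine this with (11) for $\beta=\alpha$, and integrate along the line. Every first or second derivative $\partial\Psi$ occurring in the jet satisfies

$$|\partial\Psi(s)|\le\frac{C|s|\,\delta}{TR}\le C|s|\sqrt{\kappa/T}. \tag{13}$$

The third derivative is at most $Cz$, by (11) with $\beta=\psi_3$. By (10), $\kappa/2\le\Psi''(s)\le2\kappa$.

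Since $G(t)$ is constant along $\alpha$, we may compute its jet at the point of the line where $\Psi'(0)=0$. Let $\langle\cdot\rangle$ denote the average over $s$ with probability density proportional to $e^{-\Psi(s)}$. Under it, $\sqrt\kappa\,s$ has bounded moments. So the jet of $e^{-\Psi}$ equals $e^{-\Psi(s)}(1+J(s))$, where $\langle\|J\|\rangle\le CT^{-1/2}$.

Put $S=\sum_{Y\in\mathcal A}t_YY$, and let $U$ and $S$ also denote their jets at $\phi+s\alpha$. The jet of $G(t)$ is

$$-\ln\Big(1+\big\langle(e^{-U}-1)e^{-S}(1+J)\big\rangle\,\big\langle e^{-S}(1+J)\big\rangle^{-1}\Big).$$

Recall that $\|U\|\le Cz$. For complex $t$ with $\sum|t_Y|\|Y\|\le1/10$, this expression is holomorphic and has norm at most $C\|U\|$. Now $U_{\mathcal A}$ is the integral over $[0,1]^{\mathcal A}$ of the mixed derivative of $G$ in the variables $t_Y$. Cauchy's estimate with radii $1/(20|\mathcal A|\|Y\|)$ gives the second bound.

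At $t=0$, the jet is $\langle U\rangle$ up to an error $C(T^{-1/2}+\|U\|)\|U\|$. We have $U(\phi+s\alpha)=U(\phi+s\mathbf 1)$ identically. So the jet of $U$ is 1-periodic in $s$ with mean zero, and it has a primitive of norm at most $\|U\|$. The density of $s$ is unimodal with maximum at most $C\sqrt\kappa$. Integration by parts gives $\|\langle U\rangle\|\le C\sqrt\kappa\,\|U\|$, and (12) gives the first bound. ∎

### A.6 Closing the Induction

A pool term can enter the offspring of many queued terms. We account for this in advance. For $F$ in the pool, let $a(F)$ be the total mass of the terms $U$ still queued for which $B(x_U,K_3R)$ meets $D(F)$. By (8), $a(F)\le Cz(1+\ell(F))$.

For a constant $C_*$ chosen below, put

$$m^*(F)=e^{C_*a(F)}m(F),\qquad \Lambda(x')=\sum_{F\in\text{pool},\ x'\in D(F)}m^*(F).$$

By (9), $\Lambda\le\frac12z\zeta_j$ at the start of step 3. We show that $\Lambda\le z\zeta_j$ throughout that step.

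Suppose this has held so far, and take $U$ out of the queue. For $Y\in\mathcal Y$, put

$$b(Y)=\begin{cases}m^*(Y)&\text{if }Y\text{ is in the pool},\\ \max(1,\delta/\delta_Y)^6\|Y\|&\text{if }Y\text{ is local}.\end{cases}$$

We claim that

$$\sum_{Y\in\mathcal Y}b(Y)\le Cz. \tag{14}$$

For pool terms this follows from the bound on $\Lambda$, and for queued terms from (8). At most $C$ dormant terms are touched.

A deep term retired at level $i$ depends on two faces whose values of $d_j$ differ by at least $\delta^+$. Hence $R_i\ge c\delta$. The term also lies within $CR_i$ of one of the at most $C$ hubs in $\mathcal C_j$ near $x$, and its clearance is less than $\delta$. By (8), the deep terms of level $i$ contribute at most $Cz(\delta/R_i)^6$. Summing over $i$ proves (14).

So Lemma 7 applies. From the labels of the offspring,

$$m^*(U_\emptyset)\le CT^{-1/2}m(U),\qquad m^*(U_{\mathcal A})\le Cm(U)\prod_{Y\in\mathcal A}\big(C|\mathcal A|\,b(Y)\big).$$

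These constants do not depend on $C_*$ as long as $C_*z\le1$. Using (14) and $k^k\le e^kk!$, we obtain

$$\sum_{\mathcal A}m^*(U_{\mathcal A})\le CT^{-1/2}m(U),\qquad \sum_{\mathcal A\ni Y}m^*(U_{\mathcal A})\le C'm(U)\,b(Y).$$

Choose $C_*=C'$. When $U$ left the queue, the value $m^*(Y)$ of each pool member $Y\in\mathcal Y$ dropped by at least $C_*m(U)b(Y)$. This pays for all offspring that involve $Y$.

Hence $\Lambda$ does not increase outside $B(x,K_3R)$. Inside that ball it increases by at most $CT^{-1/2}m(U)$. By (8), the total increase at a point $x'$ during the level is at most $CT^{-1/2}z\zeta_j(x')\le\frac12z\zeta_j(x')$. This proves (7).

Once $R$ exceeds the diameter of $\Omega$, no term is dormant and none is queued. The finitely many pool terms eventually become short and retire.

Let $W$ be the sum of all retired terms. Every step preserved the integral of the density, which proves **(a)**. Inequalities (10) and (4) prove **(b)**.

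### A.7 The Transport Map

Fix $y$. We undo the replacements in reverse order, each by a flow of duration one.

**Undoing one replacement.** Let $w$ be the density without $U$ or its offspring. Put $q=e^{-U}-e^{-\tilde U}$ and $g_\tau=e^{-\tilde U}+\tau q$ for $0\le\tau\le1$. The function $wq$ integrates to zero on every line parallel to $\alpha$. So we may define

$$V_\tau(\phi)=\frac1{(wg_\tau)(\phi)}\int_0^\infty(wq)(\phi+s\alpha)\,ds=-\frac1{(wg_\tau)(\phi)}\int_{-\infty}^0(wq)(\phi+s\alpha)\,ds .$$

Then $\partial_\tau(wg_\tau)+\partial_\alpha(V_\tau wg_\tau)=0$.

To bound the derivative of $V_\tau$, put

$$\Xi=\|\psi\|_{U_\emptyset,3/2}+\sum_{Y\in\mathcal Y}\|Y\|\,\|\psi\|_{Y,3/2}.$$

Differentiating the formula for $\tilde U$ and using (13) gives $|q|\le C\|U\|$ and $|\partial_\psi q|+|\partial_\psi g_\tau|\le C\|U\|\,\Xi$.

On at least one of the two half-lines, $\Psi(s)\ge\kappa s^2/4$. There the ratio $w(\phi+s\alpha)/w(\phi)$ is at most $Ce^{-\kappa s^2/4}$. Its logarithmic derivative along $\psi$ is at most $C(1+\sqrt\kappa|s|)\,\Xi$ in absolute value. Using that half-line and (12),

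$$|\partial_\psi V_\tau|\le C\kappa^{-1/2}\|U\|\,\Xi\le C\sqrt T\,(R/\delta)\,\|U\|\,\Xi. \tag{15}$$

The vector field $V_\tau\alpha$ is thus $C^1$ and globally Lipschitz, and its flow carries $wg_0$ to $wg_1$. The composition $\Phi$ of all these flows carries $\nu_*$ to $\nu$. Along the way, a tangent vector evolves by

$$\dot\psi=(\partial_\psi V_\tau)\,\alpha .$$

**Growth of a tangent vector.** Define

$$|\psi|_{i,x}=R_i^{-4/3}\big(\|\psi\|_{L^{3/2}(B(x,R_i))}+R_i\|\nabla\psi\|_{L^{3/2}(B(x,R_i))}\big).$$

For the initial vector $\psi^0$, put $A=Cn^\gamma(\|\psi^0\|_\infty+\mathcal E(\psi^0)^{1/2})$. By Hölder's inequality and $\mu_i\le n$, we have $|\psi^0|_{i,x}\le A\mu_i(x)^{-\gamma}$ for all $i$ and $x$.

We claim that while level $j$ is being undone,

$$|\psi|_{i,x'}\le2A\,\mu_i(x')^{-\gamma}\qquad\text{for all levels }i\le j\text{ and all }x'. \tag{16}$$

By continuity, it suffices to assume (16) up to some time and to improve its constant.

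Consider a term $U$ of level $j$ with point $x$. The domain of each $Y\in\mathcal Y$ is covered by $C(1+\ell(Y))$ balls of radius $R$, all within $C(1+\ell(Y))R$ of $x$. By (6), (14) and (16),

$$\Xi\le C(R/\delta)^2A\,\mu_j(x)^{-\gamma}.$$

Next, $|\alpha|_{i,x'}\le CR/\delta$, and it vanishes unless $|x'-x|\le K_3R$. It also vanishes if $t_j(x')+R_i\le c\delta$. Indeed, by (3), all faces that determine the extension on $B(x',R_i)$ then have $d_j<2\delta^+$. Therefore

$$|\alpha|_{i,x'}\le C(R/\delta)^2\omega_{ij}(x').$$

By (15) and (6), undoing $U$ increases $|\psi|_{i,x'}$ by at most

$$C\sqrt T\,m(U)\,A\,\omega_{ij}(x')\,\mu_j(x')^{-\gamma}.$$

Sum over the terms $U$ of level $j$ using (8), and then over $j\ge i$ using Lemma 5. The total increase is at most

$$CC_\gamma\sqrt T\,z\,A\,\mu_i(x')^{-\gamma}\le\tfrac12A\,\mu_i(x')^{-\gamma}$$

when $T\ge T_0(\Delta,\gamma)$. This improves the constant in (16) to $3/2$ and proves the claim.

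Finally, by (T2) and (3), a bump of level $j$ is nonzero at $v$ only if $R_j\ge cr_v$, where we may take $c\le1/2$. Let $i$ be the least such level. Once level $i$ has been undone, $\psi_v$ no longer changes. At that moment (5), (16) and $\mu_i(p_v)\ge c$ give $|\psi_v|\le CA$. This proves **(c)**. ∎
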